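# Subset Selection in Noise for Arbitrary Dictionaries and Random Supports

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that subset selection can be carried out in polynomial time on every dictionary, however coherent, when the generating columns are drawn at random. The data consist of $r$ of the $n$ columns plus white Gaussian noise of known variance $\sigma^2$. The amplitudes are unknown and arbitrary within a known range, but may not be chosen as a function of the whole support. With probability $1-\delta$, a randomized reweighting algorithm selects at most $D$ columns and estimates the noiseless signal with squared error at most $3\sigma^2D$. Here $D$ is $r^2\delta^{-3}$ times a factor polylogarithmic in $n$, $1/\delta$, and the dynamic range of the amplitudes. It does not depend on the dictionary or on the number of measurements.**

**If every $D$ columns have smallest singular value at least $\mu$, and the amplitudes exceed $\sigma/\mu$ by the square root of a logarithmic factor, the generating columns are identified exactly. Without noise, linear independence of every $D$ columns suffices, and the running time is polynomial in $\log(1/\mu)$.**

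***Index Terms*—Average-case analysis, coherent dictionaries, leverage scores, regularization, reweighted least squares, subset selection.**

## I. Introduction

The dictionaries that arise in physical inverse problems are often highly coherent, and the user is not free to redesign them. Rao, Engan, Cotter, Palmer, and Kreutz-Delgado [1] studied how to select a few columns of a dictionary from noisy data by a sequence of weighted Tikhonov problems, the regularized FOCUSS algorithm. They tested it on signals made of $r$ randomly chosen columns, and measured the distance to the noiseless signal and the number of generating columns found. Their theory shows that the algorithm decreases a cost function whose local minima are sparse. It leaves open whether any efficient method is guaranteed to succeed in such a test when the dictionary is arbitrary.

Exhaustive search has squared error $O(\sigma^2r\log n)$ on every dictionary with $n$ columns [2], but subset selection is hard in the worst case, even approximately [3], [4]. The comparable guarantees for $\ell_1$ minimization and orthogonal matching pursuit require well-conditioned dictionaries [5], [6]. For the Lasso, such a condition is necessary on every support [7]. There are also dictionaries on which every separable diversity measure has a poor local minimum [8].

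Random supports are known to help when the coherence is $O(1/\log n)$ [9], [10], and special forms of ill conditioning can be removed by preprocessing [11]. The closest work is that of Chandrasekaran, Meka, and Stavropoulos [12]. For random supports and any dictionary of condition number at most $2^{\mathrm{poly}(n)}$, they reach prediction error $\epsilon$ per measurement from $\mathrm{poly}(r,\log n,1/\epsilon)$ measurements. To our knowledge, no earlier polynomial-time guarantee for arbitrary dictionaries gives total squared error $\sigma^2\,\mathrm{poly}(r,\log n)$ at all noise levels, or identifies the generating columns under a rank condition alone.

The goal of this paper is to provide both guarantees. For a uniformly random support, amplitudes of polynomial dynamic range, known $\sigma$, and a fixed failure probability, the results are as follows.

1. On every dictionary, a polynomial-time algorithm selects $r^2\,\mathrm{polylog}(n)$ columns and has squared error $\sigma^2r^2\,\mathrm{polylog}(n)$ (Theorem 2).
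2. On every $m\times n$ dictionary in which any $m$ columns are independent, it recovers noiseless signals exactly for $r$ up to $\sqrt m/\mathrm{polylog}(n)$. The running time depends only logarithmically on the conditioning, and recovery persists in sufficiently weak noise (Theorem 3).

The error bound is larger than that of exhaustive search by a factor of about $r$. The amplitudes may not be chosen after seeing the whole support, so we do not claim to subsume [12]. The algorithm is built from the regularized step of [1], but its weights follow a different rule.

The main difficulty is that the weights depend on the data. Randomly chosen columns need not look random once the dictionary has been reweighted, and their contributions to the residual may cancel. We let the weights see the data only through Gaussian probes. Lemma 4 shows that, as long as the generating columns have interfered little, their conditional distribution is dominated by a product of quantities that the algorithm computes. The weights are chosen so that interference is unlikely under this product. These two facts sustain each other to the end of the run.

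Several ingredients are borrowed. The weight rule is a regularized version of Forster's scaling [13] and is related to leverage score reweighting [14]. Adaptive Gaussian observation underlies stochastic localization [15], [16], and added noise is a standard way to control adaptivity [17]. We also use Gaussian data splitting [18] and determinantal column sampling [19].

The paper is organized as follows. Section II collects facts about weighted regularized solutions. Section III gives the signal model and the algorithm. Section IV proves the main convergence result. Section V uses it to choose a subset, and Section VI concludes.

## II. Weighted Regularized Solutions

Let $A$ be a real $m\times n$ matrix with unit-norm columns $a_1,\dots,a_n$. For $\Gamma=\mathrm{diag}(\gamma_j)$ with $\gamma_j>0$, define
$$M=(I+A\Gamma A^T)^{-1}. \tag{1}$$
The minimizer of $\|Ax-b\|^2+\sum_jx[j]^2/\gamma_j$ is $x=\Gamma A^TMb$, and its residual is $Mb$. The number $\gamma_ja_j^TMa_j$ is the *leverage* of column $j$. The leverages add up to the *effective rank*
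$$\mathrm{tr}(I-M)=\sum_j\gamma_ja_j^TMa_j. \tag{2}$$
We have $0\prec M\preceq I$, and increasing any weight decreases $M$ in the semidefinite order.

Weights of small effective rank can be converted into a small subset. Let $P_T$ be the orthogonal projector onto the span of the columns indexed by $T$. The following lemma is known [19]–[21].

*Lemma 1:* Draw $T\subseteq\{1,\dots,n\}$ with probability proportional to $\det(A_T^TA_T)\prod_{j\in T}\gamma_j$. This takes polynomial time, and
$$\mathbb E(I-P_T)=M,\qquad \mathrm{Var}|T|\le\mathbb E|T|=\mathrm{tr}(I-M).$$

*Proof:* Put $G=\Gamma^{1/2}A^TA\Gamma^{1/2}$. The set $T$ is a determinantal process with kernel $G(I+G)^{-1}$. Such a process can be sampled in polynomial time, and its size is a sum of independent Bernoulli variables whose means are the eigenvalues of the kernel [20], [21]. These add up to $\mathrm{tr}(I-M)$.

For any vector $z$, expansion in principal minors gives
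$$1+z^TMz=\frac{\det(I+A\Gamma A^T+zz^T)}{\det(I+A\Gamma A^T)}=1+\mathbb E\|(I-P_T)z\|^2 .\qquad\square$$

It is therefore enough to find weights of small effective rank for which $a_j^TMa_j$ is small on the generating columns.

## III. Reweighting With Gaussian Probes

### A. Signal Model

The data vector is
$$b=b'+v,\qquad b'=\sum_{i=1}^rX_i,\qquad X_i=c_ia_{j_i}, \tag{3}$$
where $1\le r\le n$ and $v\sim\mathcal N(0,\sigma^2I)$ is independent of the pairs $(j_i,c_i)$. We call these pairs the *signal*. The value $\sigma=0$ is allowed. There are two assumptions.

**(A1)** For some $\kappa\in[1,n]$ and all $i$ and $j$,
$$\mathbb P\big(j_i=j\mid (j_{i'},c_{i'})_{i'\ne i}\big)\le\kappa/n.$$

**(A2)** For some $0<\alpha\le\omega$, all $|c_i|\le\omega$. In addition, either all $|c_i|\ge\alpha$, or $\alpha\le\sigma$.

A uniformly random subset of size $r\le n/2$, listed in random order, satisfies (A1) with $\kappa=2$. Its amplitudes may be any fixed numbers, or any random numbers independent of the indices. Each amplitude may also depend on its own index, as when a fixed dense vector is restricted to a random support.

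The algorithm is given $A,b,r,\sigma,\kappa,\alpha,\omega$, and a failure probability $\delta\in(0,1/2]$. It needs no other knowledge of the distribution of the signal. We assume $\sigma\le\omega$, since otherwise the zero estimate already has squared error at most $r^2\sigma^2$. We count arithmetic operations, elementary function evaluations, and random draws at unit cost.

### B. Parameters

Fix a *target noise level* $\sigma_0>0$ with $\sigma\le\sigma_0\le\omega$. Put $\eta=\delta/8$ and $\nu=1+\ln(\omega/\alpha)$. Let $\ell$ be the smallest positive integer with $e^\ell\ge80n^2\nu\ell^2/\eta^2$. Then $\ell\ge3$ and $\ell=O(\ln(n\nu/\delta))$. Define
$$\Lambda=16\ell,\qquad V=\frac{10\ell^2\nu}{\eta},\qquad L=\frac{(120\kappa r\Lambda\ell)^2V}{\eta}, \tag{4}$$
$$D=8LV=O\big(\kappa^2r^2\ell^8\nu^2/\delta^3\big). \tag{5}$$
The choice of $\ell$ ensures that
$$e^\ell\ge\max\{nV,\ e^2\kappa rV/\eta,\ n/\eta\}. \tag{6}$$

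Put $\rho=\sigma_0^2/\omega^2$ and $\varepsilon=1/(4r\Lambda)$, and define the gains $\beta_k=\varepsilon(1+\varepsilon)^k/\omega^2$. They satisfy $\beta_k=\beta_0+\varepsilon\sum_{s<k}\beta_s$. Let $K$ be the largest integer with $\sum_{k<K}\beta_k\le1/(2\sigma_0^2)$. Since $\varepsilon\le1/8$ and $\sigma_0\le\omega$, we have $K\ge1$ and
$$\frac1{3\sigma_0^2}\le\sum_{k<K}\beta_k\le\frac1{2\sigma_0^2},\qquad K=O\big(r\ell\ln(2\omega/\sigma_0)\big). \tag{7}$$

Let $U$ consist of the numbers $\pm\alpha(1+1/\ell)^s$, $s=0,1,\dots$, of magnitude at most $\omega$. Then $|U|\le4\ell\nu$. A *hypothesis* is a pair $h=(j,u)$ with $u\in U$, and its vector is $\phi_h=ua_j$.

### C. Algorithm Development

The algorithm maintains the weights $\Gamma$, a vector $y_k$, a matrix $H_k$, and a *mass* $w_k(h)$ for each hypothesis. The *score* of a vector $\phi$ is
$$S_k(\phi)=\phi^Ty_k-\tfrac12\phi^TH_k\phi. \tag{8}$$
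Start with $\Gamma=I/n$, $y_0=0$, $H_0=0$, and $w_0(h)=1/n$. For $k=0,\dots,K-1$, perform the following steps.

1. *Check.* If $\sum_hw_k(h)>V$, stop and report failure.

2. *Balance.* Let $\tau_j=\sum_{u\in U}w_k(j,u)$. While some $j$ satisfies
$$\gamma_j(a_j^TMa_j+\rho)<L\tau_j, \tag{9}$$
double $\gamma_j$ for the smallest such $j$ and update $M$ by (1). Call the result $M_k$, and put $Q_k=\beta_kM_k$.

3. *Probe.* With
$$\Sigma_k=\sigma^2(I-\sigma^2H_k)^{-1},\qquad b_k=(I-\sigma^2H_k)^{-1}(b-\sigma^2y_k), \tag{10}$$
draw $d_k\sim\mathcal N(Q_kb_k,\ Q_k-Q_k\Sigma_kQ_k)$. Set $y_{k+1}=y_k+d_k$ and $H_{k+1}=H_k+Q_k$.

4. *Score.* For each $h$ with $\phi_h^TH_k\phi_h\le\Lambda$, set
$$w_{k+1}(h)=\max\{w_k(h),\ e^{S_{k+1}(\phi_h)}/n\}.$$
Leave the other masses unchanged.

The output is the final $\Gamma$, its matrix $M=M_{K-1}$, and the vector $b_K$ given by (10). For the analysis, a failed run is continued with $Q_k=0$, $d_k=0$, and frozen masses. Note that $Q_k$ and $w_k$ are deterministic functions of $d_0,\dots,d_{k-1}$, and that $H_K\preceq I/(2\sigma_0^2)$.

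### D. Interpretation as a Regularized FOCUSS Step

The vector $M_kb'$ is the residual of one regularized FOCUSS step on the noiseless signal, with scaling matrix $\Gamma^{1/2}$ and $\lambda=1$ in the notation of [1]. The next lemma says that $d_k$ is a multiple of this residual, observed in fresh noise.

*Lemma 2:* Given the signal and $d_0,\dots,d_{k-1}$, we have $b_k\sim\mathcal N(b',\Sigma_k)$ and, for $k<K$, $d_k\sim\mathcal N(Q_kb',Q_k)$. Moreover, $\Sigma_K\preceq2\sigma^2I$.

*Proof:* The case $\sigma=0$ is immediate. Otherwise let $F_k=\Sigma_k^{-1}=\sigma^{-2}I-H_k$. Then $F_k-Q_k=F_{k+1}\succeq I/(2\sigma^2)$. This shows that the covariance in step 3 is positive semidefinite, and it gives the bound on $\Sigma_K$.

The claim holds for $b_0=b$. If it holds for $b_k$, then $d_k$ has the stated law. The vector $F_{k+1}b_{k+1}=F_kb_k-d_k$ is jointly Gaussian with $d_k$. It has mean $F_{k+1}b'$, covariance $F_k-2Q_k+Q_k=F_{k+1}$, and cross covariance $Q_k-Q_k=0$ with $d_k$. This proves the claim for $b_{k+1}$. □

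Thus $S_k(\phi)$ is the log-likelihood ratio for testing $b'=\phi$ against $b'=0$. FOCUSS sets each weight from the size of the current coefficient. Here each column instead receives leverage in proportion to the evidence accumulated for it.

## IV. Convergence Results

We call $h$ *live* at step $k$ if $\sum_gw_k(g)\le V$ and $\phi_h^TH_k\phi_h\le\Lambda$. The set $\mathcal L_k$ of live hypotheses decreases with $k$. For $k<K$ and $h=(j,u)\in\mathcal L_k$, define
$$\xi_k(h)^2=\beta_ku^2(a_j^TM_ka_j+\rho)\ \ge\ \phi_h^TQ_k\phi_h,$$
and put
$$E_k=\sum_{h\in\mathcal L_k}w_k(h)\xi_k(h)^2,\qquad p_k=\sqrt{E_k/L}.$$
We first record the consequences of balancing. They involve no probability.

*Lemma 3:* The following hold for every sequence of probes.

(a) If $h\in\mathcal L_k$, then $\phi_h^TQ_k\phi_h\le1/(2r)$. Also,
$$\sum_{k:\,h\in\mathcal L_k}\xi_k(h)^2\le2\Lambda\ \text{ for each }h,\qquad\sum_kE_k\le2\Lambda V. \tag{11}$$

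(b) For every vector $z$,
$$\sum_{h\in\mathcal L_k}w_k(h)\frac{(\phi_h^TQ_kz)^2}{\xi_k(h)^2}\le\frac{z^TQ_kz}{L}, \tag{12}$$
$$\sum_{h\in\mathcal L_k}w_k(h)\,|\phi_h^TQ_kz|\le p_k\sqrt{z^TQ_kz}. \tag{13}$$

(c) Every $M_k$ that is computed satisfies $\mathrm{tr}(I-M_k)\le2LV$. The total number of doublings is at most $n\log_2(2nLV/\rho)$.

*Proof:* (a) The matrices $M_k$ decrease, so the recursion for $\beta_k$ gives $Q_k\preceq\beta_0I+\varepsilon H_k$. For live $h$, it follows that $\phi_h^TQ_k\phi_h\le\varepsilon(1+\Lambda)\le1/(2r)$. The sum of these terms over the live steps is therefore at most $\Lambda+1/2$. By (7), the terms $\beta_ku^2\rho$ add at most $1/2$. This proves the first bound in (11).

For the second, bound each $w_k(h)$ by its value at the last step that passes the check. Those values add up to at most $V$.

(b) After balancing, $\tau_j/(a_j^TM_ka_j+\rho)\le\gamma_j/L$ for all $j$. The left side of (12) is therefore at most
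$$\frac{\beta_k}{L}\sum_j\gamma_j(a_j^TM_kz)^2=\frac{\beta_k}Lz^T(M_k-M_k^2)z\le\frac{z^TQ_kz}{L}.$$
The Cauchy–Schwarz inequality then gives (13).

(c) The inequality $\gamma_j(a_j^TMa_j+\rho)\le2L\tau_j$ holds initially. It is preserved because $M$ only decreases, $\tau_j$ only increases, and $\gamma_j$ is doubled only under (9). Summing over $j$ and using (2) bounds the effective rank. The same inequality gives $\gamma_j\le2LV/\rho$, which bounds the number of doublings. □

We now attach a hypothesis $h_i=(j_i,u_i)$ to each term of the signal. If $|c_i|\ge\alpha$, let $u_i$ be $c_i$ rounded toward zero to a point of $U$. Otherwise let $u_i=\pm\alpha$ with the sign of $c_i$. Then
$$X_i=\theta_i\phi_{h_i},\qquad0\le\theta_i\le1+1/\ell\le2. \tag{14}$$
If $\theta_i<1$, then $\alpha\le\sigma\le\sigma_0$ by (A2), and hence $\phi_{h_i}^TH_K\phi_{h_i}\le1/2$.

The *interference* accumulated by term $i$ is
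$$J_i(k)=\sum_{s<k}\ \sum_{i'\ne i}|X_i^TQ_sX_{i'}|.$$
Let $\mathcal G_k$ be the event that $h_i\in\mathcal L_k$ and $J_i(k)\le1$ for every $i$. These events decrease with $k$, and $\mathcal G_0$ always holds. Let $\vartheta$ be the first $k\le K$ at which $\mathcal G_k$ fails, with $\vartheta=K$ if there is none.

The next lemma is the key step. Up to time $\vartheta$, it lets us treat the generating columns as independent draws from the masses, although the masses were computed from those same columns.

*Lemma 4:* Let $i_1,\dots,i_q$ be distinct. For each $k<K$, let $f_k\ge0$ be a function on $\mathcal L_k^q$ that may depend on $d_0,\dots,d_{k-1}$. Suppose that, for every sequence of probes,
$$\sum_{k<K}\ \sum_{g_1,\dots,g_q\in\mathcal L_k}w_k(g_1)\cdots w_k(g_q)\,f_k(g_1,\dots,g_q)\le C. \tag{15}$$
Then
$$\mathbb E\sum_{k<\vartheta}f_k(h_{i_1},\dots,h_{i_q})\le(e^2\kappa)^qC.$$

*Proof:* Put $\mathcal I=\{i_1,\dots,i_q\}$, and condition throughout on the pairs $(j_i,c_i)$ with $i\notin\mathcal I$. Write $z=\sum_{i\notin\mathcal I}X_i$ and $X=\sum_{i\in\mathcal I}X_i$. Let $\mathbb P_z$ be the law of the probes when the algorithm follows the same rules but $d_k\sim\mathcal N(Q_kz,Q_k)$. This law does not involve the terms in $\mathcal I$.

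By Lemma 2, given the whole signal, the true law of $d_0,\dots,d_{k-1}$ has a density with respect to $\mathbb P_z$. Its logarithm is
$$X^T(y_k-H_kz)-\tfrac12X^TH_kX=\sum_{i\in\mathcal I}S_k(X_i)-\sum_{i\in\mathcal I,\ i'\notin\mathcal I}X_i^TH_kX_{i'}-\sum_{\substack{i,i'\in\mathcal I\\ i<i'}}X_i^TH_kX_{i'}.$$
On $\mathcal G_k$, the last two sums together have absolute value at most $\sum_{i\in\mathcal I}J_i(k)\le q$.

On $\mathcal G_k$, the number $s_i=\ln(nw_k(h_i))$ lies in $[0,\ell]$ by (6), and $S_k(\phi_{h_i})\le s_i$. From (8),
$$S_k(X_i)=\theta_iS_k(\phi_{h_i})+\tfrac12\theta_i(1-\theta_i)\phi_{h_i}^TH_k\phi_{h_i}.$$
If $\theta_i\ge1$, this is at most $(1+1/\ell)s_i\le s_i+1$. If $\theta_i<1$, it is at most $s_i+1$ by the remark after (14). Hence, on $\mathcal G_k$, the density is at most $(e^2n)^q\prod_{i\in\mathcal I}w_k(h_i)$.

Extend $f_k$ by zero outside $\mathcal L_k^q$. We have shown that
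$$\mathbb E\big[1_{\mathcal G_k}f_k(h_{i_1},\dots,h_{i_q})\mid\text{signal}\big]\le(e^2n)^q\,\mathbb E_z\Big[f_k(h_{i_1},\dots,h_{i_q})\prod_{i\in\mathcal I}w_k(h_i)\Big].$$
The right side depends on the terms in $\mathcal I$ only through their hypotheses. Applying (A1) successively shows that each value of $(h_{i_1},\dots,h_{i_q})$ has conditional probability at most $(\kappa/n)^q$. Average over these values, sum over $k$, and apply (15) inside $\mathbb E_z$. □

We can now prove the main convergence result.

*Theorem 1:* Let $A$ be any dictionary with unit-norm columns, and assume (A1) and (A2). The algorithm runs in time polynomial in $m$, $n$, $\nu$, $\ln(1/\delta)$, and $\ln(2\omega/\sigma_0)$. With probability at least $1-\delta/2$, it does not fail, and its output satisfies
$$\mathrm{tr}(I-M)\le D/4,\qquad c_i^2\,a_{j_i}^TMa_{j_i}\le192\,\ell\sigma_0^2\quad(1\le i\le r). \tag{16}$$

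*Proof:* The running time follows from (7) and Lemma 3(c). We show that $\mathcal G_\vartheta$ holds with probability at least $1-4\eta$, by excluding the three ways in which it can fail.

*Step 1: The interference stays small.* Put $\chi=e^2\kappa r$, and for live $h$ and $g$ let
$$t_k(h,g)=|\phi_h^TQ_k\phi_g|/\xi_k(h).$$
Taking $z=\phi_g$ in (12) and $z=\phi_h$ in (13) gives, with sums over $\mathcal L_k$,
$$\sum_{h,g}w_k(h)w_k(g)t_k(h,g)^2\le\frac{E_k}L,\qquad\sum_gw_k(g)t_k(h,g)\le p_k. \tag{17}$$
For $k<\vartheta$ we have $p_k>0$, and we define
$$\Pi_{k,i}=\sum_{i_1,\dots,i_\ell}\ \prod_{s=1}^\ell\frac{t_k(h_i,h_{i_s})}{p_k},$$
where the sum is over ordered tuples of distinct indices other than $i$. Let
$$Z_1=\sum_{k<\vartheta}\sum_{i\ne i'}t_k(h_i,h_{i'})^2,\qquad Z_2=\sum_{k<\vartheta}\sum_i\xi_k(h_i)^2\,\Pi_{k,i}.$$
Apply Lemma 4 to each tuple of indices, with $q=2$ for $Z_1$ and $q=\ell+1$ for $Z_2$. By (17) and (11),
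$$\mathbb EZ_1\le\chi^2\cdot2\Lambda V/L,\qquad\mathbb EZ_2\le\chi^{\ell+1}\cdot2\Lambda V.$$
By Markov's inequality and (6), with probability at least $1-2\eta$,
$$Z_1\le\frac{2\Lambda V\chi^2}{L\eta},\qquad Z_2\le2\Lambda(e\chi)^\ell. \tag{18}$$

Consider nonnegative numbers with sum $t$ and maximum $t^*$. The sum of their products over ordered $\ell$-tuples of distinct indices is at least $\max(t-\ell t^*,0)^\ell$, as one sees by summing over one index at a time. Therefore
$$\sum_{i'\ne i}t_k(h_i,h_{i'})\le\ell\max_{i'\ne i}t_k(h_i,h_{i'})+p_k\Pi_{k,i}^{1/\ell}.$$
Multiply by $4\xi_k(h_i)$ and sum over $k<\vartheta$. By (14), the left side then bounds $J_i(\vartheta)$. On the right, apply the Cauchy–Schwarz inequality to the first term and Hölder's inequality to the second. With (11) and (18), this gives
$$\begin{aligned}J_i(\vartheta)&\le4\ell\sqrt{2\Lambda Z_1}+4\Big(\sum_kp_k^2\Big)^{1/2}(2\Lambda)^{1/2-1/\ell}Z_2^{1/\ell}\\&\le8\Lambda\chi\sqrt{V/L}\,\big(\ell/\sqrt\eta+e\big)\ \le\ 16e^2/120\ <\ 1.\end{aligned}$$

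*Step 2: The total mass stays below $V$.* For each $h$, let $\vartheta_h$ be the smaller of $\vartheta$ and the first step at which $h$ is not live. Put
$$N_k(h)=\frac1n\exp S_{\min(k,\vartheta_h)}(\phi_h),$$
so that $w_\vartheta(h)=\max_kN_k(h)$. For $k<\vartheta_h$, Lemma 3(a) and (14) give $|\phi_h^TQ_kb'|\le1$. By Lemma 2, given the signal and the earlier probes, the mean of $N_{k+1}(h)$ is then
$$N_k(h)\,e^{\phi_h^TQ_kb'}\le N_k(h)+2w_k(h)|\phi_h^TQ_kb'|.$$
Let $\Delta(h)=2\sum_{k<\vartheta_h}w_k(h)|\phi_h^TQ_kb'|$. By (13), (14), and (11),
$$\sum_h\Delta(h)\le4\sum_i\sum_{k<\vartheta}p_k\xi_k(h_i)\le8r\Lambda\sqrt{V/L}\le1.$$

Stopping $N_k(h)$ when it first exceeds a level $t$ shows that
$$\mathbb P\big(w_\vartheta(h)>t\big)\le\frac{1/n+\mathbb E\Delta(h)}{t}.$$
Integrate over $1/n\le t\le V$, sum over $h$, and use $\ln(nV)\le\ell$ to obtain
$$\mathbb E\sum_h\min\{w_\vartheta(h),V\}\le(|U|+1)(\ell+1)\le\eta V.$$
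If $\sum_hw_\vartheta(h)>V$, then the sum inside this expectation is at least $V$. This event therefore has probability at most $\eta$.

*Step 3: The true hypotheses stay live.* Fix $i$, and write
$$\phi=\phi_{h_i},\qquad R_k=\phi^TH_k\phi,\qquad \zeta_k=\phi^T(y_k-H_kb').$$
Given the signal, $\exp(-\zeta_k/2-R_k/8)$ is a nonnegative martingale of mean one, by Lemma 2. It ever exceeds $e^\ell$ with probability at most $e^{-\ell}\le\eta/r$. Hence, with probability at least $1-\eta$, we have $\zeta_k\ge-R_k/4-2\ell$ for all $i$ and $k$.

Assume this bound and the conclusions of Steps 1 and 2, and suppose that $R_\vartheta>\Lambda$. Then $\theta_i\ge1$ by the remark after (14), and
$$S_\vartheta(\phi)=(\theta_i-\tfrac12)R_\vartheta+\sum_{i'\ne i}\phi^TH_\vartheta X_{i'}+\zeta_\vartheta\ge\frac{R_\vartheta}4-1-2\ell>\ell.$$
However, $h_i$ was live at step $\vartheta-1$, so $S_\vartheta(\phi)\le\ln(nw_\vartheta(h_i))\le\ln(nV)\le\ell$. This is a contradiction.

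The three steps show that $\mathcal G_\vartheta$ holds with probability at least $1-4\eta$. On this event $\vartheta=K$, and the run does not fail. The first bound in (16) is Lemma 3(c). For the second, (7) and the monotonicity of $M_k$ give $H_K\succeq M/(3\sigma_0^2)$. Hence
$$X_i^TMX_i\le12\sigma_0^2\,\phi_{h_i}^TH_K\phi_{h_i}\le12\Lambda\sigma_0^2=192\,\ell\sigma_0^2.\qquad\square$$

The number of steps $K$ does not enter any of the probability estimates, because (11) bounds the total activity of each hypothesis over the whole run. This is why $D$ does not depend on the target noise level.

## V. Methods for Choosing the Subset

We give two ways of passing from the weights to a subset. They correspond to the two measures of success described in the Introduction.

### A. Denoising Criterion

For $\sigma>0$, run the algorithm with $\sigma_0=\sigma$. Draw $T$ from the final weights as in Lemma 1, and return the least squares fit $\hat b=P_Tb_K$.

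*Theorem 2:* Let $A$ be any dictionary with unit-norm columns. Assume (A1), (A2), and $0<\sigma\le\omega$. With probability at least $1-\delta$,
$$|T|\le D/2\qquad\text{and}\qquad\|\hat b-b'\|^2\le3\sigma^2D,$$
where $D=O(\kappa^2r^2\ell^8\nu^2/\delta^3)$ is given by (5).

*Proof:* Condition on the signal and on probes for which (16) holds. By Lemma 1 and Chebyshev's inequality,
$$\mathbb P(|T|>D/2)\le4/D\le\eta. \tag{19}$$
The error splits as
$$\|\hat b-b'\|^2=\|(I-P_T)b'\|^2+\|P_T(b_K-b')\|^2.$$
The first term has mean $b'^TMb'\le192r^2\ell\sigma^2\le\eta\sigma^2D$. It exceeds $\sigma^2D$ with probability at most $\eta$.

By Lemma 2, $b_K-b'$ is centered Gaussian with covariance at most $2\sigma^2I$, and it is conditionally independent of $T$. When $|T|\le D/2$, the second term has mean at most $\sigma^2D$ and variance at most $4\sigma^4D$. It exceeds $2\sigma^2D$ with probability at most $4/D\le\eta$. The total failure probability is at most $7\eta<\delta$. □

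Taking $\alpha=\sigma$ covers amplitudes with no lower bound, at the cost of a logarithm of $\omega/\sigma$ in $\nu$. Suppose instead that the amplitudes are drawn, independently of the support, from a generalized Gaussian density of known scale and fixed shape $p>0$. With probability $1-\delta$ they lie in a range with $\omega/\alpha$ polynomial in $r/\delta$. In that case the bound $D$ does not depend on the signal-to-noise ratio.

### B. Detection Criterion

To identify the generating columns, some sets of columns must be linearly independent. Suppose that a number $\mu>0$ is known such that
$$\|Ax\|\ge\mu\|x\|\quad\text{for all }x\text{ with at most }D\text{ nonzero entries}. \tag{20}$$
The number $\mu$ may be arbitrarily small, and the order $D$ does not depend on it.

Run the algorithm with $\sigma_0=\alpha\mu/(20\sqrt\ell)$, and let
$$T^*=\{j:\ a_j^TMa_j\le\mu^2/2\}.$$
Fit $b_K$ by least squares on $T^*$, and return the indices whose coefficients exceed $\alpha/2$ in magnitude.

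*Theorem 3:* Assume (A1) and (20). Suppose that the indices $j_i$ are distinct, that $\alpha\le|c_i|\le\omega$ for all $i$, and that
$$\alpha\ge20\,\sigma\sqrt\ell/\mu. \tag{21}$$
With probability at least $1-\delta$, the returned set is exactly $\{j_1,\dots,j_r\}$. If $\sigma=0$, the fitted coefficients are exact as well. The running time is polynomial in $m$, $n$, $\nu$, $\ln(1/\delta)$, and $\ln(2/\mu)$.

*Proof:* We have $\sigma\le\sigma_0$ by (21), and $\sigma_0\le\omega$ because $\mu\le1$. Thus Theorem 1 applies and gives the running time. Condition on the signal and on probes for which (16) holds. Then $a_{j_i}^TMa_{j_i}\le192\mu^2/400<\mu^2/2$, so $T^*$ contains every $j_i$.

To bound $|T^*|$, let $T$ be the random set of Lemma 1. If $j\notin T$ and $|T|\le D/2$, then $\|(I-P_T)a_j\|\ge\mu$ by (20). For $j\in T^*$, this event has probability at most $a_j^TMa_j/\mu^2\le1/2$. Together with (19), this gives $\mathbb P(j\in T)\ge1/2-\eta\ge1/4$. Hence $|T^*|\le4\,\mathbb E|T|\le D$.

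By (20) and Lemma 2, the error in each least squares coefficient on $T^*$ is centered Gaussian with variance at most $2\sigma^2/\mu^2\le\alpha^2/(200\ell)$. The probability that some error reaches $\alpha/2$ is at most $2ne^{-25\ell}\le\eta$. If $\sigma=0$, all the errors vanish. □

Amplitudes of order $\sigma\sqrt{\ln n}$ are needed for exact detection even on an orthonormal dictionary. For fixed $\delta$ and polynomial dynamic range, (21) asks for that order times $1/\mu$.

The convergence analysis of [1] assumes only that any $m$ columns of $A$ are linearly independent. Under that assumption, (20) holds for some $\mu>0$ whenever $D\le m$. If $A$ is obtained by normalizing the columns of a rational matrix, Cramer's rule supplies a valid $\mu$ with $\ln(1/\mu)$ polynomial in the input length. With $\sigma=0$, Theorem 3 then gives the exact recovery result stated in the Introduction.

## VI. Conclusion

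We have shown that, for randomly placed columns and a known noise level, ill conditioning of the dictionary does not prevent efficient subset selection. A sequence of weighted Tikhonov steps denoises the signal on every dictionary, with squared error of order $\sigma^2r^2$ up to logarithmic factors for a fixed failure probability. Under the rank and amplitude conditions (20) and (21), it identifies the generating columns exactly.

The constants are large, and the result is a statement about computational possibility rather than a tuned procedure. It gives no guarantee for the original FOCUSS weight update.

Two questions remain open. The first is whether $r^2$ can be replaced by $r$. Our proof keeps the interference small for all pairs of generating columns at once, and a linear bound would have to tolerate some pairs that cancel. The second is whether the same guarantees hold when the amplitudes are chosen with knowledge of the entire support.
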